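\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Tr}{Tr}

\title{Optimal Sensor Scheduling for Complex Networks:\\
A Short Existence Proof and the Limits of the Threshold Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the sensor scheduling model of Duan, He, Huang, Chen and Shi. In this model, $N$ coupled nodes are observed by $N$ sensors, of which $M$ transmit at each step, independently and with a common success rate $\lambda$. A short and self-contained proof is given that the average-cost Bellman equation has a solution and that a deterministic stationary policy is optimal. The proof needs only $(1-\lambda)\rho^2<1$, where $\rho$ is a spectral norm determined by the system matrices. This is implied by the original condition $(1-\lambda)\rho^{2\lceil N/M\rceil}<1$. Monotonicity of the value function then yields an optimal threshold policy when $M=1$, $M\ge N-1$ or $\lambda=1$. The original threshold theorem, which is stated for all $M$, is shown to be false. For every pair with $2\le M\le N-2$, a directed network with $\lambda=1/2$ and $\rho<1$ is constructed in which no threshold policy is optimal.
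\end{abstract}

\section{Introduction}\label{sec1}

In a cyber-physical system, many sensors often compete for a few unreliable channels, and a scheduler has to decide which of them transmit. When the sensors send local state estimates, this is a Markov decision process (MDP) whose state lists the times since the last successful transmissions. The state space is infinite and the cost may grow exponentially, so even the existence of an optimal policy needs a proof.

For independent processes, the problem has been studied extensively. Conditions for a finite average cost were derived in \cite{mesquita,leong,liu}. Wu \textit{et al.} \cite{wu} studied the existence and monotonicity of optimal stationary policies. For a single-channel age-of-information model, Hsu \textit{et al.} \cite{hsu} deduced a switching structure from the monotonicity of the value function. Chen \textit{et al.} \cite{chen} pointed out that an earlier multi-channel threshold proof compares only some of the actions, and proved the threshold property for two sensors sharing one fading channel.

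Coupled nodes were treated by Duan \textit{et al.} \cite{duan}, who state two main results. The first is an \emph{existence theorem} \cite[Theorem 2]{duan}. Its proof follows the covariance matrices through the phases of a periodic schedule to bound the average cost, and refers to \cite{wu,hernandez} for the passage to the Bellman equation. The second is a \emph{threshold theorem} \cite[Theorem 3]{duan}. Its proof rests on a submodularity property for which no argument is supplied.

The contributions of this paper are as follows.
\begin{enumerate}
\item The existence theorem is proved in full, for all $1\le M\le N$ and all directed graphs, under the weaker condition $(1-\lambda)\rho^2<1$ (Theorem \ref{thm:exist}). Here $\rho$ must be read as a norm, as explained in Remark \ref{rem:rho}. The proof uses no theorem on average-cost MDPs and no recurrence or first-passage estimate. Its key step is to keep a single term of the discounted Bellman equation, the one in which every packet is lost.
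\item Under the same condition, a one-line identity gives the threshold theorem when $M=1$, $M\ge N-1$ or $\lambda=1$ (Theorem \ref{thm:threshold}).
\item The threshold theorem cannot be proved as originally stated. For every $2\le M\le N-2$, it fails on a suitable directed network with $\lambda=1/2$ (Theorem \ref{thm:counter}).
\end{enumerate}

Several ingredients are borrowed. The vanishing discount scheme is classical \cite{sennott,hernandez}. The count of successful transmissions that gives a finite cost is that of \cite[Theorem 1]{leong}; see also \cite{mesquita}. Propagating a bound on a nonnegative function along a transition of positive probability is the usual Harnack argument for Markov chains. The comparison of two actions extends that of \cite[Theorem 8]{hsu}. The simplification comes from combining the Harnack argument with monotonicity, so that a bound along one ray of states controls every state.

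Section \ref{sec2} recalls the model, and Section \ref{sec3} states the results. Section \ref{sec4} presents the counterexample, and Section \ref{sec5} concludes. All proofs are in the appendices.

\textit{Notations:} Symmetric matrices are compared in the positive semidefinite order, and vectors are compared componentwise. $\mathbb{Z}_+=\{1,2,\ldots\}$, $\one$ is the all-ones vector, and $\|s\|=\max_i s_i$. The relation $s\le_i s'$ means that $s_i\le s_i'$ and that the other components, collected in $s_i^-$, agree. The bracket $[\,\cdot\,]$ equals $1$ if the enclosed statement holds and $0$ otherwise. By convention, $0^0=1$ and $0\cdot\infty=0$.

\section{Preliminaries and Problem Formulation}\label{sec2}

\subsection{Distributed State Estimation}

The model is that of \cite{duan}. Node $i\in\{1,\ldots,N\}$ and its sensor obey
\[
x_{k+1,i}=Ax_{k,i}+\mu\sum_{j\in\cN_i}Gx_{k,j}+\omega_{k,i},
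\qquad y_{k,i}=Cx_{k,i}+\nu_{k,i},
\]
where $\mu\ge0$ and the Gaussian white noises have covariances $Q_i>0$ and $R_i>0$. The neighbor sets $\cN_i\not\ni i$ define a directed graph. Put $d_i=|\cN_i|$, $d_m=\max_i d_i$, $\tilde A=\sqrt{1+\mu}\,A$, $\tilde G=\sqrt{\mu+\mu^2}\,G$ and
\begin{equation}\label{rho}
\rho^2=\lambda_{\max}\big(\tilde A^T\tilde A+d_m^2\tilde G^T\tilde G\big).
\end{equation}
For a tuple $X=(X_1,\ldots,X_N)$ of symmetric matrices, define the linear and order-preserving maps
\[
\cL_i(X)=\tilde AX_i\tilde A^T+d_i\sum_{j\in\cN_i}\tilde GX_j\tilde G^T .
\]
As in \cite{duan}, the distributed filter at the sensors is taken to be in steady state. Its prior and posterior covariance bounds are positive-definite matrices satisfying
\begin{equation}\label{steady}
\breve P_i=\cL_i(P)+Q_i,\qquad P_i=(\breve P_i^{-1}+C^TR_i^{-1}C)^{-1}.
\end{equation}
The matrix inversion lemma gives
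\begin{equation}\label{delta}
\Delta_i\triangleq\breve P_i-P_i=\breve P_iC^T(C\breve P_iC^T+R_i)^{-1}C\breve P_i\ge0 .
\end{equation}

\subsection{Problem of Interest}

At each step, $M$ sensors are scheduled, where $1\le M\le N$. Each transmission costs $\kappa\ge0$. Independently of everything else, a packet arrives one step later with probability $\lambda\in[0,1]$ and is lost with probability $q=1-\lambda$.

Let $\tau_{k,i}\in\mathbb{Z}_+$ be the age, at step $k$, of the latest packet received from sensor $i$. A packet carries all estimates not yet delivered, and the nodes fill the remaining gaps by prediction. The performance index at step $k$ is therefore $P_{k,i}=Y_{k,i}$, where, for this fixed $k$,
\begin{equation}\label{Y}
Y_{l,i}=\begin{cases}
P_i, & l\le k-\tau_{k,i},\\
\cL_i(Y_{l-1})+Q_i, & k-\tau_{k,i}<l\le k .
\end{cases}
\end{equation}
This is recursion (12) of \cite{duan}, in the explicit form used in Lemma 3 there. A policy $\pi$ selects the sensors from the observed history, possibly at random.

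\medskip\noindent\textbf{Problem 1}
\[
\min_\pi\ J(s_0,\pi)\triangleq\limsup_{T\to\infty}\frac1T\,\E^\pi_{s_0}\sum_{k=0}^{T-1}\Big(\sum_{i=1}^N\Tr P_{k,i}+\kappa M\Big),
\]
where $s_0$ is the initial vector of ages.

\section{Main Results}\label{sec3}

This section first writes Problem 1 as an MDP, then establishes the existence of an optimal policy, and finally examines its structure.

\subsection{MDP Formulation}

The MDP has the following components.
\begin{enumerate}
\item The state is the vector of ages, an element $s$ of $\cS=\mathbb{Z}_+^N$. With a time index, $s_k$ denotes the state at step $k$.
\item The action space $\cA$ consists of the $M$-element subsets of $\{1,\ldots,N\}$.
\item If exactly the packets of the sensors in $B$ arrive, the next state is $s^B$, where $s^B_i=1$ for $i\in B$ and $s^B_i=s_i+1$ otherwise. The transition operator of action $a$ is thus
\begin{equation}\label{kernel}
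\cP_av(s)=\sum_{B\subseteq a}\lambda^{|B|}q^{M-|B|}\,v(s^B).
\end{equation}
\item The one-stage cost is $c=\sum_i\Tr P_{k,i}+\kappa M$.
\end{enumerate}
Since $s^B$ is nondecreasing in $s$, each $\cP_a$ maps nondecreasing functions to nondecreasing functions.

\begin{lemma}\label{lem:cost}
The one-stage cost is a nondecreasing function $c(s)$ of the current state alone. Moreover, there is a constant $K$ such that
\[
0\le c(s)\le K\sum_{t=0}^{\|s\|-1}\rho^{2t},\qquad s\in\cS .
\]
\end{lemma}

Lemma \ref{lem:cost} is proved in Appendix \ref{app:cost}. It contains \cite[Theorem 1]{duan}, and it is the only fact about the network that Theorems \ref{thm:exist} and \ref{thm:threshold} use.

\subsection{Feasibility Conditions}

\begin{assumption}\label{ass}
$(1-\lambda)\rho^2<1$, with $\rho$ given by \eqref{rho}.
\end{assumption}

\begin{theorem}\label{thm:exist}
Under Assumption \ref{ass}, there are a constant $J^*<\infty$ and a nondecreasing function $V:\cS\to[0,\infty)$ such that
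\begin{equation}\label{bellman}
J^*+V(s)=c(s)+\min_{a\in\cA}\cP_aV(s),\qquad s\in\cS .
\end{equation}
Every deterministic stationary policy $\pi^*$ that attains the minimum in \eqref{bellman} satisfies
\[
J^*=J(s_0,\pi^*)=\min_\pi J(s_0,\pi)\qquad\text{for all }s_0\in\cS .
\]
\end{theorem}

Theorem \ref{thm:exist} is proved in Appendix \ref{app:exist}. The main task is to bound the relative discounted values uniformly in the discount factor. Whatever the action, the state moves from $s$ to $s+\one$ with probability $q^M$. If $q>0$, the discounted Bellman equation therefore bounds these values at $\one,2\cdot\one,3\cdot\one,\ldots$ in turn, and every state lies below one of these. If $q=0$, a sorting argument is used instead.

\begin{remark}\label{rem:rho}
The hypothesis in \cite{duan} is $q\rho(U)^{2r}<1$, where $r=\lceil N/M\rceil$ and $\rho(U)$ is the spectral radius of ``any'' $U$ with $U^TU=\tilde A^T\tilde A+d_m^2\tilde G^T\tilde G$. Every such $U$ has spectral norm $\rho$, and the symmetric square root has $\rho(U)=\rho$. The hypothesis is thus $q\rho^{2r}<1$. It implies Assumption \ref{ass}, because either $\rho<1$ or $\rho^2\le\rho^{2r}$.

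The word ``any'' cannot be read as ``some''. Take $\tilde A=\operatorname{diag}(2,0)$, $G=0$, $C=Q_i=R_i=I$ and $\lambda=1/2$. Then $U=\left(\begin{smallmatrix}0&0\\2&0\end{smallmatrix}\right)$ is admissible and has spectral radius $0$. However, $c(s)\ge(\Delta_1)_{11}\sum_{t<s_1}4^t$ with $\Delta_1>0$, and $\Pr(\tau_{k,1}>t)\ge2^{-t}$ for $t\le k$. Hence every policy has infinite average cost.
\end{remark}

\subsection{Structure of Optimal Policies}

\begin{definition}\label{def}
A deterministic stationary policy $\pi$ is a \emph{threshold policy} if there are functions $\delta_i$ with values in $\mathbb{Z}_+\cup\{\infty\}$ such that $i\in\pi(s)$ exactly when $s_i\ge\delta_i(s_i^-)$. Equivalently, $i\in\pi(s)$ and $s\le_is'$ imply $i\in\pi(s')$.
\end{definition}

Fix an ordering of $\cA$, and let $\pi^*(s)$ be the first minimizer in \eqref{bellman}. Some rule for ties is necessary, since all policies are optimal when $A=G=0$.

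\begin{theorem}\label{thm:threshold}
Let Assumption \ref{ass} hold. If $M=1$, $M\ge N-1$ or $\lambda=1$, then the optimal policy $\pi^*$ is a threshold policy.
\end{theorem}

Theorem \ref{thm:threshold} is proved in Appendix \ref{app:threshold}. The proof shows that a scheduled sensor cannot, by growing older, be displaced through the exchange of one sensor for another. When $2\le M\le N-2$, two sensors can be exchanged at once, and the conclusion can fail.

\begin{theorem}\label{thm:counter}
For every $N$ and $M$ with $2\le M\le N-2$, there is a directed network with three-dimensional node states, scalar measurements, $\lambda=1/2$ and $\rho<1$, in which every threshold policy $\pi$ satisfies $J(s_0,\pi)>J^*$ for every $s_0\in\cS$.
\end{theorem}

Theorem \ref{thm:counter} is proved in Appendix \ref{app:counter}. Since $\rho<1$, these networks satisfy the hypothesis of \cite[Theorem 3]{duan}. They also satisfy the detectability condition of \cite[Lemma 1]{duan}, with zero gain. Thus the threshold theorem holds for all admissible networks of a given size $(N,M)$ if and only if $M=1$ or $M\ge N-1$. The simulations in \cite{duan} all have $M=1$.

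\section{Numerical Example}\label{sec4}

This section describes the case $N=4$, $M=2$ of Theorem \ref{thm:counter}. All numbers are exact. Let $\lambda=1/2$, $\mu=1$, $\cN_2=\{1\}$, $\cN_3=\{1,2\}$ and $\cN_1=\cN_4=\varnothing$. With $e_1,e_2,e_3$ the standard basis of $\mathbb{R}^3$, take
\[
\tilde A=\tfrac12\,e_3(e_1+e_2)^T,\qquad \tilde G=\tfrac1{\sqrt8}\,e_2e_2^T,\qquad C=e_1^T,
\]
\begin{equation}\label{noise}
R_1=3072,\quad
Q_1=R_1\begin{pmatrix}1&-1&0\\-1&2&0\\0&0&1\end{pmatrix},\qquad
R_i=8w_i,\quad Q_i=R_iI\quad(i\ge2),
\end{equation}
where $w_2=w_3=800$ and $w_4=886$. Then $\rho^2=(2+\sqrt2)/4<1$. Appendix \ref{app:counter} shows that, with $w_1=576$ and a constant $c_0$,
\begin{align}
c(s)=c_0+\sum_iw_i[s_i>1]&+96\,[s_1>2]\big([s_2>1]+[s_3>1]\big)\notag\\
&+12\,[s_1>3][s_2>2][s_3>1].\label{excost}
\end{align}
Define
\[
W(s)=140\,[s_1>1]+4\,[s_1>2][s_2>1],\qquad V=c+W .
\]
For an action $a$, put $p_i=1/2$ if $i\in a$ and $p_i=1$ otherwise. The next ages are independent, and the $i$th exceeds $t\ge1$ with probability $p_i[s_i>t-1]$. Hence
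\begin{align}
\cP_aV(s)-c_0=716\,p_1+\sum_{i\ge2}w_ip_i&+[s_1>1]\,p_1(100p_2+96p_3)\notag\\
&+12\,[s_1>2][s_2>1]\,p_1p_2p_3 .\label{exQ}
\end{align}
The values of \eqref{exQ} are listed in Table \ref{tab}.

\begin{table}[ht]
\centering
\caption{The values of $\cP_aV(s)-c_0$. Row minima are in bold.}\label{tab}
\smallskip
\begin{tabular}{cl|cccccc}
\hline
Class & States & $\{1,2\}$ & $\{1,3\}$ & $\{1,4\}$ & $\{2,3\}$ & $\{2,4\}$ & $\{3,4\}$\\
\hline
I & $s_1=1$ & 2444 & 2444 & 2401 & 2402 & \textbf{2359} & \textbf{2359}\\
II & neither I nor III & 2517 & 2518 & \textbf{2499} & 2500 & 2505 & 2507\\
III & $s_1>2$, $s_2>1$ & 2520 & 2521 & 2505 & \textbf{2503} & 2511 & 2513\\
\hline
\end{tabular}
\end{table}

The row minima equal $2359+W(s)$, so $V$ solves \eqref{bellman} with the constant $c_0+2359$. The only minimizing action at $(2,3,3,2)$ is $\{1,4\}$, and the only one at $(3,3,3,2)$ is $\{2,3\}$. Sensor $1$ therefore loses its slot by growing older. The reason is that its old error travels along the path $1\to2\to3$, and sensors $2$ and $3$ together have two chances to remove that part of the error, whereas sensor $1$ has one.

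\begin{remark}
The constraint $|a|=M$ is that of \cite[Problem 1]{duan}, although the action space is written as $\{0,1\}^N$ there. Relaxing it, with transmission cost $\kappa|a|$, does not restore the threshold theorem.

If $|a|\le2$ is allowed, take $\kappa<358$. By \eqref{exQ}, filling an idle slot saves at least $358$, so the minimizers do not change.

If all subsets are allowed, delete node $4$, take $w_2=w_3=843$ and $\kappa=929/2$, and replace $140$ by $183$ in $W$. Up to a constant, $\kappa|a|+\cP_aV(s)$ is again given by Table \ref{tab}, with $4$ erased from the labels. There are two more columns, $(2316,2512,2524)$ for $\varnothing$ and $(2487,2536,2537.5)$ for $\{1,2,3\}$. The row minima are $2316+W(s)$, and the minimizer switches from $\{1\}$ in class II to $\{2,3\}$ in class III.

The proof of Theorem \ref{thm:exist} applies to both relaxations, with $\kappa|a|$ placed inside the minimum and with $M=N$ in the second.
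\end{remark}

\section{Conclusion}\label{sec5}

For coupled nodes with a common success rate satisfying $(1-\lambda)\rho^2<1$, the Bellman equation and an optimal deterministic stationary policy were derived from two properties of the cost, namely monotonicity and a growth bound. Monotonicity also gave an optimal threshold policy when $M=1$, $M\ge N-1$ or $\lambda=1$. For each remaining value of $M$, a lossy directed network without an optimal threshold policy was exhibited. An algorithm that searches only among threshold policies may therefore miss the optimum when $2\le M\le N-2$.

\section*{Appendices}
\appendix

\section{Proof of Lemma \ref{lem:cost}}\label{app:cost}

Let $s$ be the state at step $k$ and put $D_{t,i}=Y_{k-t,i}-P_i$. By \eqref{steady}--\eqref{Y},
\begin{equation}\label{D}
D_{t,i}=[s_i>t]\big(\Delta_i+\cL_i(D_{t+1})\big),\qquad
c=\kappa M+\sum_i\Tr(P_i+D_{0,i}).
\end{equation}
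Since $D_t=0$ for $t\ge\|s\|$, downward induction on $t$ shows that $D_{t,i}$ depends only on $s$, is positive semidefinite, and is nondecreasing in $s$.

Let $\Delta=\sum_i\Delta_i$ and $\Phi(X)=\tilde AX\tilde A^T+d_m^2\tilde GX\tilde G^T$. If $D_{t+1,j}\le X$ for all $j$, then $D_{t,i}\le\Delta+\Phi(X)$ for all $i$. Hence $D_{0,i}\le\sum_{t<\|s\|}\Phi^t(\Delta)$. By \eqref{rho}, $\Tr\Phi(X)\le\rho^2\Tr X$ for $X\ge0$. The bound follows with $K=\kappa M+\sum_i\Tr P_i+N\Tr\Delta$. \qed

\section{Proof of Theorem \ref{thm:exist}}\label{app:exist}

\textbf{Part 1: A policy of bounded cost.}
Start from $\one$ and pass a token cyclically among the sensors. Always schedule its holder, together with any $M-1$ others, and move the token on when the holder's packet arrives. If $\|s_k\|>t\ge N$, then $t\le k$ and the token has moved fewer than $N$ times in the last $t$ steps. This has probability at most $\binom{t}{N-1}q^{t-N+1}$. By Lemma \ref{lem:cost} and $q\rho^2<1$, for all $k$,
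\[
\E\,c(s_k)\le K\sum_{t<N}\rho^{2t}+K\sum_{t\ge N}\binom{t}{N-1}q^{t-N+1}\rho^{2t}\triangleq\bar c<\infty .
\]

\textbf{Part 2: Discounting.}
For $\theta\in[\frac12,1)$, iterate $v\mapsto c+\theta\min_a\cP_av$ from $v=0$. The iterates are the optimal finite-horizon discounted costs, and they are nondecreasing in $s$. They increase to a function $v_\theta:\cS\to[0,\infty]$, which is a fixed point because the minimum and the sum \eqref{kernel} have finitely many terms. For every policy $\pi$,
\begin{equation}\label{lower}
J_\theta\triangleq(1-\theta)v_\theta(\one)\le(1-\theta)v_\theta(s_0)\le(1-\theta)\sum_{k\ge0}\theta^k\,\E^\pi_{s_0}c(s_k).
\end{equation}
In particular, $0\le J_\theta\le\bar c$ by Part 1. The function $u_\theta=v_\theta-v_\theta(\one)$ is nonnegative and nondecreasing, and
\begin{equation}\label{disc}
J_\theta+u_\theta(s)=c(s)+\theta\min_a\cP_au_\theta(s).
\end{equation}

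\textbf{Part 3: A bound on $u_\theta(s)$ independent of $\theta$.}
If $q>0$, keep only the term $B=\varnothing$ on the right of \eqref{disc}. This gives
\[
u_\theta(s+\one)\le2q^{-M}\big(\bar c+u_\theta(s)\big).
\]
Since $u_\theta(\one)=0$, each $u_\theta(t\one)$ is bounded independently of $\theta$. So is $u_\theta(s)\le u_\theta(\|s\|\one)$.

If $q=0$, the transitions are deterministic. Follow minimizing actions from $\one$ for $r=\lceil N/M\rceil$ steps, and call the resulting state $x$. Then $\theta^rv_\theta(x)\le v_\theta(\one)$. For $t\le r$, at most $tM$ components of $x$ are at most $t$, so its $j$th smallest component is at least $\lceil j/M\rceil$. Now start from $s$, and schedule the sensor with that component in the $\lceil j/M\rceil$th last of $r$ steps, filling spare slots arbitrarily. This leads to a state $y\le x$. Hence $v_\theta(s)\le r\,c(s+r\one)+\theta^rv_\theta(x)$, and so $u_\theta(s)\le r\,c(s+r\one)$.

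\medskip
\textbf{Part 4: The limit.}
By a diagonal argument, there is a sequence $\theta\uparrow1$ along which $J_\theta\to J^*$ and $u_\theta\to V$ pointwise. The function $V$ is finite, nonnegative and nondecreasing. Equation \eqref{disc} has finitely many terms, so it passes to the limit and gives \eqref{bellman}.

Summing \eqref{bellman} along $\pi^*$ and using $V\ge0$ gives $\sum_{k<T}\E\,c(s_k)\le TJ^*+V(s_0)$. Hence $J(s_0,\pi^*)\le J^*$. For an arbitrary $\pi$, the right side of \eqref{lower} equals
\[
\sum_{T\ge1}(1-\theta)^2T\theta^{T-1}\cdot\frac1T\sum_{k<T}\E^\pi_{s_0}c(s_k).
\]
The weights $(1-\theta)^2T\theta^{T-1}$ sum to $1$, and each tends to $0$ as $\theta\uparrow1$. The upper limit of this expression is therefore at most $J(s_0,\pi)$, and $J^*\le J(s_0,\pi)$. \qed

\section{Proof of Theorem \ref{thm:threshold}}\label{app:threshold}

Suppose that $s\le_is'$, $i\in a=\pi^*(s)$ and $i\notin b=\pi^*(s')$. Put $f=\cP_bV-\cP_aV$. If $M=1$ or $M\ge N-1$, two distinct actions differ by a single exchange, so $b=(a\setminus\{i\})\cup\{j\}$ for some $j$. By \eqref{kernel},
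\[
f(x)=\sum_{B\subseteq a\cap b}\lambda^{|B|+1}q^{M-1-|B|}\Big(V\big(x^{B\cup\{j\}}\big)-V\big(x^{B\cup\{i\}}\big)\Big).
\]
If $\lambda=1$, then $f(x)=V(x^b)-V(x^a)$ for any $M$. In each of these differences, the first term is nondecreasing in $x_i$ and the second does not depend on $x_i$. Therefore
\[
0\le f(s)\le f(s')\le0 .
\]
Both actions are then minimizers at both states. By the rule for ties, each precedes the other, which is a contradiction. \qed

\section{Proof of Theorem \ref{thm:counter}}\label{app:counter}

Take the network of Section \ref{sec4} and add $N-4$ isolated nodes with noise covariances \eqref{noise}. Of these, $M-2$ are \emph{heavy}, with $w_i=1000$, and $N-M-2$ are \emph{light}, with $w_i=1$. This does not change $\rho$.

\medskip
\textbf{Part 1: The cost.}
For a symmetric matrix $X$,
\begin{equation}\label{maps}
\tilde GX\tilde G^T=\tfrac18X_{22}\,e_2e_2^T,\qquad
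\tilde AX\tilde A^T=\tfrac14(X_{11}+2X_{12}+X_{22})\,e_3e_3^T .
\end{equation}
Equations \eqref{steady} can thus be solved by substitution in block-diagonal matrices with blocks of sizes $2$ and $1$. Indeed, the first block of $\breve P_i$ involves only $Q_i$ and the nodes $j<i$, and the second involves only $Q_i$ and the first block of $P_i$. Also $\breve P_ie_1=Q_ie_1$, so \eqref{delta} gives
\[
\Delta_1=1536\,(e_1-e_2)(e_1-e_2)^T,\qquad \Delta_i=4w_i\,e_1e_1^T\quad(i\ge2).
\]
Let $\eta_{t,i}$ be the $(2,2)$ entry of $D_{t,i}$. By \eqref{D} and \eqref{maps}, $\eta_{t,i}=0$ for $i\ge4$, and
\begin{align*}
\eta_{t,1}&=1536\,[s_1>t],\\
\eta_{t,2}&=192\,[s_2>t][s_1>t+1],\\
\eta_{t,3}&=[s_3>t]\big(384\,[s_1>t+1]+48\,[s_2>t+1][s_1>t+2]\big).
\end{align*}
The $(1,1)$ and $(1,2)$ entries of $D_{t,i}$ are those of $[s_i>t]\Delta_i$. It follows that the $(3,3)$ entry of $D_{0,i}$ is $0$ for $i=1$, and is $w_i[s_i>1]+\eta_{1,i}/4$ for $i\ge2$. Up to a constant, $c(s)$ therefore equals
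\[
\sum_{i\ge2}w_i[s_i>1]+\eta_{0,2}+\eta_{0,3}+\tfrac14(\eta_{1,2}+\eta_{1,3}).
\]
This is \eqref{excost}. Consequently \eqref{exQ} holds, with the sum taken over all nodes $i\ge2$.

\medskip
\textbf{Part 2: The minimizing actions.}
Expression \eqref{exQ} is affine in each $p_i$. The slope is $1000$ for a heavy node, $1$ for a light node, and between $716$ and $924$ for $i\le4$. Exchanging one sensor shows that a minimizer contains every heavy node and no light node. Its other two sensors are determined by Table \ref{tab}. Hence the bounded function $V=c+W$ solves \eqref{bellman} with some constant $\bar J$.

Let $g(s,a)=\cP_aV(s)-\min_b\cP_bV(s)\ge0$. Summing the Bellman equation along an arbitrary policy gives
\begin{equation}\label{gap}
J(s_0,\pi)=\bar J+\limsup_{T\to\infty}\frac1T\sum_{k<T}\E^\pi_{s_0}\,g(s_k,a_k).
\end{equation}
In particular, $\bar J=J^*$. The function $g$ takes finitely many values. Let $\varepsilon$ be the least positive one.

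\medskip
\textbf{Part 3: Threshold policies are not optimal.}
Let $\pi$ be a threshold policy, and call $s$ \emph{bad} if $g(s,\pi(s))>0$. From every state, $\pi$ reaches a bad state within five steps with positive probability. To see this, suppose that it fails for some state, and consider the following outcomes from that state.

Two steps in which all packets are lost lead to class III, where $\pi$ must schedule sensor $2$. Let only that packet arrive. The new state $y$ has $y_1\ge4$ and $y_2=1$. It lies in class II, so $\pi$ schedules sensor $1$. Next, let either that packet alone arrive or none arrive, and then let all packets be lost once more. The two outcomes are
\[
z=(2,\,3,\,y_3+2,\ldots,y_N+2),\qquad z'=(y_1+2,\,3,\,y_3+2,\ldots,y_N+2).
\]
They lie in classes II and III, respectively. Neither is bad, so $1\in\pi(z)$ and $1\notin\pi(z')$. Since $z\le_1z'$, this contradicts Definition \ref{def}.

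Each possible one-step outcome has probability $2^{-M}$. Thus every block of six consecutive times contains a bad state with probability at least $2^{-5M}$. By \eqref{gap},
\[
J(s_0,\pi)\ge J^*+\tfrac16\,2^{-5M}\varepsilon>J^* ,
\]
as claimed. \qed

\begin{thebibliography}{9}

\bibitem{chen}
J.~Chen, W.~Liu, D.~E. Quevedo, S.~R. Khosravirad, Y.~Li, and B.~Vucetic.
Structure-enhanced DRL for optimal transmission scheduling.
arXiv:2212.12704.

\bibitem{duan}
P.~Duan, L.~He, L.~Huang, G.~Chen, and L.~Shi.
Sensor scheduling design for complex networks under a distributed state estimation framework.
\textit{Automatica}, 2022. arXiv:2201.06819, whose numbering is used here.

\bibitem{hernandez}
O.~Hern\'andez-Lerma and J.~B. Lasserre.
\textit{Discrete-Time Markov Control Processes: Basic Optimality Criteria}.
Springer, 1996.

\bibitem{hsu}
Y.-P. Hsu, E.~Modiano, and L.~Duan.
Scheduling algorithms for minimizing age of information in wireless broadcast networks with random arrivals: the no-buffer case.
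arXiv:1712.07419.

\bibitem{leong}
A.~S. Leong, A.~Ramaswamy, D.~E. Quevedo, H.~Karl, and L.~Shi.
Deep reinforcement learning for wireless sensor scheduling in cyber-physical systems.
\textit{Automatica}, 2020. arXiv:1809.05149.

\bibitem{liu}
W.~Liu, D.~E. Quevedo, K.~H. Johansson, B.~Vucetic, and Y.~Li.
Stability conditions for remote state estimation of multiple systems over multiple Markov fading channels.
arXiv:2104.04181.

\bibitem{mesquita}
A.~R. Mesquita, J.~P. Hespanha, and G.~N. Nair.
Redundant data transmission in control/estimation over lossy networks.
\textit{Automatica}, 48(8), 2012.

\bibitem{sennott}
L.~I. Sennott.
Average cost optimal stationary policies in infinite state Markov decision processes with unbounded costs.
\textit{Operations Research}, 37(4):626--633, 1989.

\bibitem{wu}
S.~Wu, K.~Ding, P.~Cheng, and L.~Shi.
Optimal scheduling of multiple sensors over lossy and bandwidth limited channels.
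\textit{IEEE Transactions on Control of Network Systems}, 2020. arXiv:1804.05618.

\end{thebibliography}

\end{document}
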